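# Full-Order Decentralized Pole Assignment in Polynomial Time for Input–Output Networks of Square Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex methods for decentralized control often give each subsystem a controller of its own order. These methods are only sufficient, and when they fail it is unclear whether such controllers exist. We settle this question for networks of minimal, square, invertible subsystems coupled through their inputs and outputs by an arbitrary constant matrix. Real local controllers of exactly the subsystem orders can assign every self-conjugate set of closed-loop poles that avoids the transmission zeros of the subsystems. No condition is placed on the size or graph of the network, the coupling strength, the relative degrees, or the location of the zeros. For rational data, a deterministic polynomial-time algorithm approximates any prescribed characteristic polynomial, and in particular stabilizes the network. The order is sharp: with one state fewer per controller, stabilization can be impossible and pole assignment is NP-hard. No robustness margin is guaranteed.

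## I. Introduction

A controllable and observable plant of order $n$ can be stabilized by a controller of order $n$, and this controller is easy to compute. For a network, the natural analogue assigns a controller of order $n_i$ to each subsystem of order $n_i$. The memory needed at a station would then be independent of the rest of the network.

Classical theory does not supply such controllers. Decentralized stabilization is possible exactly when the fixed modes are stable [1], and coupling through inputs and outputs creates no new fixed modes [2]. However, the general constructions [1], [3], [4] use orders that grow with the dimension of the whole plant. For a strongly connected plant, Corfmat and Morse [3] put all the controller dynamics at one station. High-gain designs such as [5] keep the orders local, but they need minimum-phase subsystems and continuous time.

Anderson and Linnemann raised the problem of spreading the controller order among the stations. They treated particular interconnections [6] and almost all plants with two scalar channels [7]. Later order bounds [8]–[10] concern generic plants, or plants that pass a nondegeneracy test. A network with a prescribed graph or with repeated subsystems is not generic. For first-order scalar subsystems, Friedland's theorem [11] assigns the poles by static gains, but these gains are complex. In general, fixed-order design is intractable: static pole assignment [12] and static stabilization [13], [14] are NP-hard.

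Our starting point is the work of de Oliveira and Zheng [15]. They describe the stabilizing controllers by one affine equation, $\mathbf M_l\mathbf X-\mathbf N_l\mathbf Y=I$, and derive a linear matrix inequality (LMI) from it. With block-diagonal variables, their LMI efficiently returns local controllers of the subsystem orders whenever it is feasible. Feasibility is not guaranteed, and it depends on the chosen coprime factorization.

This paper gives a design that always succeeds for minimal, square, invertible subsystems with constant input–output coupling.

1. Local controllers of orders $n_i$ assign every real monic characteristic polynomial of degree $2\sum n_i$ that does not vanish at a transmission zero of a subsystem (Theorem 2).
2. For rational data, any such assignment can be approximated in deterministic polynomial time. So can assignments that meet the zeros (Theorem 2).
3. With orders $n_i-1$, stabilization can fail and pole assignment is NP-hard (Theorem 3).

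As a consequence, one can compute a coprime factorization for which the equation of [15] has a block-diagonal solution of full order. To our knowledge, even the existence of these controllers was open for arbitrary graphs of scalar subsystems. Nonsquare subsystems and general state coupling are not covered.

Section II states the problem. Section III solves a scalar inverse problem, and Section IV builds the controllers from its solutions. Section V contains an example and the lower bounds, and Section VI concludes.

## II. Preliminaries and Problem Statement

### A. Network model

Consider $N$ discrete-time subsystems
$$
x_i^+=A_ix_i+B_i\Big(u_i+\sum_{j=1}^N L_{ij}y_j\Big),\qquad y_i=C_ix_i, \tag{1}
$$
with $x_i\in\mathbb R^{n_i}$ and $u_i,y_i\in\mathbb R^{r_i}$. The real block matrix $L=[L_{ij}]$ is arbitrary. Put $n=\sum_i n_i$ and $\mathbf G_i=C_i(zI-A_i)^{-1}B_i$.

**Assumption 1.** Each $(A_i,B_i,C_i)$ is minimal, and $\det\mathbf G_i\not\equiv0$.

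Every minimal single-input single-output subsystem satisfies this assumption. A *full-order decentralized controller* consists of real systems
$$
\xi_i^+=A_{\mathsf K i}\xi_i+B_{\mathsf K i}y_i,\qquad u_i=C_{\mathsf K i}\xi_i+D_{\mathsf K i}y_i,\qquad \xi_i\in\mathbb R^{n_i}, \tag{2}
$$
with transfer matrices $\mathbf K_i$. Write $\mathbf G_0=\operatorname{diag}(\mathbf G_i)$ and $\mathbf K=\operatorname{diag}(\mathbf K_i)$. The closed-loop characteristic polynomial is
$$
\chi(z)=\det\big(I-(\mathbf K+L)\mathbf G_0\big)\prod_i\det(zI-A_i)\det(zI-A_{\mathsf K i}). \tag{3}
$$
Statements about $\chi$ are algebraic, so they also hold in continuous time.

### B. Inverse subsystems

Choose an integer $z_0\in[0,2n]$ that is neither a pole nor a zero of any $\mathbf G_i$, and substitute $z=z_0+1/\lambda$. There are minimal realizations of order $n_i$,
$$
\mathbf G_i^{-1}=\bar D_i+\bar C_i(\lambda I-\bar A_i)^{-1}\bar B_i. \tag{4}
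$$
The nonzero eigenvalues of $\bar A_i$ correspond to the transmission zeros of $\mathbf G_i$. The eigenvalue $0$ corresponds to $z=\infty$. We look for controllers of the form
$$
\mathbf K_i=\hat D_i+\hat C_i(\lambda I-\hat A_i)^{-1}\hat B_i,\qquad \hat A_i\in\mathbb R^{n_i\times n_i}. \tag{5}
$$
Let $\bar\chi=\prod_i\det(\lambda I-\bar A_i)$ and $\hat\chi=\prod_i\det(\lambda I-\hat A_i)$.

**Lemma 1.** *The function $\pi=\bar\chi\hat\chi\det(\mathbf G_0^{-1}-\mathbf K-L)$ is a polynomial in $\lambda$. If $\pi(0)\ne0$, then (5) has a realization (2) with*
$$
\lambda^{2n}\chi(z_0+1/\lambda)=\pi(\lambda)/\pi(0).
$$

Appendix A verifies (4) and Lemma 1.

### C. Problem statement

We address the following question.

> *Can the poles of every network (1) under Assumption 1 be placed by a full-order decentralized controller, and can that controller be found efficiently?*

The construction fixes three small positive parameters $\eta,\kappa,\varepsilon$, in this order. A constant in $O(\cdot)$ may depend on the data and on the parameters already fixed. Appendix C bounds these constants for rational data.

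## III. A Scalar Inverse Problem

### A. Persistence lemma

A solution of a square system of equations is *regular* if the Jacobian there is invertible. We use the following standard quantitative form of the inverse function theorem, with the maximum norm. Its proof is in Appendix B.

**Lemma 2.** *Let $\Omega\ge1$. Let $\Phi,\Psi$ be holomorphic maps into $\mathbb C^k$, defined near the ball $\|x-x^0\|\le1/\Omega$ in $\mathbb C^k$. Suppose that $\Phi(x^0)=0$ and $\|\Phi'(x^0)^{-1}\|\le\Omega$, and that on the ball*
$$
\|\Phi\|\le\Omega,\qquad \|\Psi-\Phi\|\le\Omega^{-5}/64 .
$$
*Then $x\mapsto x-\Phi'(x^0)^{-1}\Psi(x)$ is a $\tfrac12$-contraction of the ball of radius $\Omega^{-4}/32$ about $x^0$. Its fixed point $x^1$ satisfies $\Psi(x^1)=0$ and $\|\Psi'(x^1)^{-1}\|\le2\Omega$.*

The iteration preserves symmetry. Suppose that $\Phi$ and $\Psi$ commute with complex conjugation, possibly combined with a permutation of the coordinates. If this operation fixes $x^0$, then it fixes $x^1$.

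### B. Layers of a strongly connected graph

Let $\Lambda\in\mathbb R^{N\times N}$, $N\ge2$, have zero diagonal. Its graph has an arc $i\to j$ when $\Lambda_{ij}\ne0$. Suppose that this graph is strongly connected.

A *tour* is a walk $1\to i_1\to\dots\to i_l\to1$ with $l\ge1$ and all $i_j\ne1$. Its *gain* is $\Lambda_{1i_1}\Lambda_{i_1i_2}\cdots\Lambda_{i_l1}$. Given node weights, its *length* is the sum of the weights of $i_1,\dots,i_l$.

For a partition $P_1,\dots,P_J$ of $\{2,\dots,N\}$, give weight $k$ to the nodes of $P_k$, and put $S_k=\{1\}\cup P_1\cup\dots\cup P_k$. A *$k$-tour* is a tour inside $S_k$ that meets $P_k$.

**Lemma 3.** *There is a partition with the following properties.*

1. *The minimum lengths $\rho_k$ of the $k$-tours satisfy $\rho_1<\dots<\rho_J\le2N^2$.*
2. *Every shortest $k$-tour visits each node of $P_k$ exactly once.*
3. *The polynomial $\gamma_k(\omega)=\sum(\text{gain})\,\omega_{i_1}\cdots\omega_{i_l}$, summed over the shortest $k$-tours, is nonzero.*

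*Proof.* Start from $S_0=\{1\}$. At step $k$, give every node outside $S_{k-1}$ the provisional weight $k$. Among the shortest tours that leave $S_{k-1}$, choose one with the fewest visits outside $S_{k-1}$. Let $P_k$ be the set of outside nodes that it visits.

No shortest candidate visits an outside node twice, since deleting the part between the visits would shorten it. The choice of $P_k$ now gives 2).

The tour chosen at step $k+1$ was a candidate at step $k$, when its length was smaller by at least one. Hence $\rho_{k+1}>\rho_k$. Every node lies on a tour with at most $2N$ visits, so $\rho_k\le2N^2$.

Fix $i\in P_k$. By 2), the shortest $k$-tours are exactly the concatenations of a shortest path from $1$ to $i$ in $S_k$ with a shortest path back. Thus $\gamma_k$ is $\omega_i$ times the product of two sums over paths. A shortest path visits its nodes in order of distance, so it is determined by its node set. The monomials within each sum are therefore distinct, which proves 3). $\square$

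### C. Assigning a determinant through the diagonal

**Theorem 1.** *Let $\Lambda$ be as in Section III-B, or a nonzero real scalar, and let $n\ge1$. There are nonzero real numbers $d_1,\dots,d_N$ at which*
$$
\det(\operatorname{diag}(d_i)-\Lambda)=0,\qquad \frac{\partial}{\partial d_1}\det(\operatorname{diag}(d_i)-\Lambda)\ne0,
$$
*and which have the following property. For all even integers $m_i\ge0$ with $0<M=\sum m_i\le2n$, and every $c\in\mathbb C\setminus\{0\}$, the equation*
$$
\det\big(\operatorname{diag}(d_ih_i(t))-\Lambda\big)=c\,t^M,\qquad h_i(0)=1,\quad \deg h_i\le m_i, \tag{6}
$$
*has a regular solution in the $M$ nonconstant coefficients of the polynomials $h_i$. The solution can be chosen real when $c$ is real.*

*Proof.* For $N=1$, take $d_1=\Lambda$ and $h_1=1+ct^M/\Lambda$. Now let $N\ge2$, and use the partition from Lemma 3.

*Step 1: the constants.* Choose positive integers $\omega_i$ such that every $\gamma_k=\gamma_k(\omega)$ is nonzero. Put
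$$
d_i=1/(\omega_i\eta^k),\qquad i\in P_k .
$$
Let $F_k(t)$ and $Q_k(t)$ be the principal minors of $\operatorname{diag}(d_ih_i)-\Lambda$ on $S_k$ and on $S_k\setminus\{1\}$, with $Q_0=1$. Take the Schur complement onto node $1$ and expand it in a Neumann series. For small $\eta$ and $t$, this gives
$$
F_k/Q_k=d_1h_1-\Delta_1-\dots-\Delta_k,\qquad
\Delta_k=\sum_{k\text{-tours}}\frac{\text{gain}}{\prod_j d_{i_j}h_{i_j}(t)} . \tag{7}
$$
In particular, $\Delta_k(0)=\eta^{\rho_k}(\gamma_k+O(\eta))$.

Define $E_k=\sum_{j>k}\Delta_j(0)$ and $d_1=E_0$. Then $F_k(0)=E_kQ_k(0)$, and
$$
E_{k-1}=\eta^{\rho_k}(\gamma_k+O(\eta))\ne0,\qquad 1\le k\le J .
$$
Also $F_J(0)=0$ and $Q_J(0)\ne0$. These are the two claims about the $d_i$. For $1\le k<J$, the ratio $\sigma_k=E_k/E_{k-1}$ is nonzero and is $O(\eta)$.

*Step 2: one equation per layer.* Put $M_k=\sum_{i\in S_k}m_i$ and $q_k=Q_k/Q_k(0)$. Introduce unknown polynomials $f_k$ for $0\le k<J$, with $f_k(0)=1$, $\deg f_k\le M_k$ and $f_0=h_1$. For $1\le k\le J$, impose modulo $t^{M_k+1}$ the equation
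$$
f_{k-1}\frac{q_k}{q_{k-1}}-\frac{q_k\Delta_k}{E_{k-1}}=
\begin{cases}\sigma_kf_k,&k<J,\\ c't^M,&k=J,\end{cases} \tag{8}
$$
where $c'=c/(Q_J(0)E_{J-1})$. The constant terms agree automatically.

Suppose that $f_{k-1}=F_{k-1}/F_{k-1}(0)$. By (7), the left side of (8) is then $F_k/(Q_k(0)E_{k-1})$, a polynomial of degree at most $M_k$. By induction, the equations with $k<J$ say exactly that $f_k=F_k/F_k(0)$. Eliminating these unknowns leaves (6).

The elimination has the nonzero pivots $\sigma_k$. Hence the Jacobian of (6) is, up to a nonzero factor, a Schur complement of that of (8). It suffices to find a regular solution of (8).

*Step 3: scaling.* The *unknowns of layer $k$* are the nonconstant coefficients of $f_{k-1}$ and of the $h_i$ with $i\in P_k$. There are $M_k$ of them, and layer $k$ has $M_k$ equations. Layers with $M_k=0$ can be omitted. For the others, put
$$
\tau_J=|c'|^{-1/M},\qquad \tau_k=\tau_{k+1}|\sigma_k|^{-1/M_k}.
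$$
Express the unknowns and the equations of layer $k$ in the variable $s=t/\tau_k$. Assume that all scaled unknowns have modulus at most $2^M+1$.

Consider layer $k$ on the disc $|s|\le2^{-M-3}$. Its own polynomials differ from $1$ by at most $1/2$. For an earlier layer $j$ we have $\tau_k/\tau_j=O(\eta^{1/M})$, so $h_i=1+O(\eta^{1/M})$ for $i\in P_j$. Consequently,
$$
q_{k-1}=1+O(\eta^{1/M}),\qquad q_k=\prod_{i\in P_k}h_i+O(\eta^{1/M}).
$$
By property 2) of Lemma 3,
$$
\Delta_k/E_{k-1}=\prod_{i\in P_k}h_i^{-1}+O(\eta^{1/M}).
$$

The polynomial $f_k$ belongs to layer $k+1$, whose variable is $t/\tau_{k+1}=s|\sigma_k|^{-1/M_k}$. All terms of $\sigma_kf_k$ below the top one are therefore $O(\eta^{1/M})$. By Cauchy's estimates, (8) differs coefficientwise by $O(\eta^{1/M})$ from
$$
f_{k-1}\prod_{i\in P_k}h_i=1+\beta_ks^{M_k}. \tag{9}
$$
Here $\beta_J=c'/|c'|$. For $k<J$, $\beta_k$ is $\operatorname{sign}\sigma_k$ times the top scaled coefficient of $f_k$.

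*Step 4: the limiting system.* Solve (9) downward from $k=J$. If $|\beta_k|=1$, the right side has $M_k$ distinct roots on the unit circle. Distribute them among the factors according to their degrees. The top coefficient of $f_{k-1}$ then has modulus one, so the process continues. All coefficients have modulus at most $2^M$.

If $c$ is real, split each right side into real quadratics and distribute these instead. This is possible because all the degrees are even, and it gives a real solution.

The Jacobian of (9) is block triangular. Each diagonal block is the derivative of the multiplication of polynomials with constant term one and disjoint sets of simple roots. Suppose that a variation of the factors gives zero variation of the product. The variation of each factor then vanishes at all roots of that factor and at $0$, so it is zero. The solution is thus regular.

These bounds are uniform in $c$ and in the finitely many choices of $(m_i)$. For one sufficiently small $\eta$, Lemma 2 gives a regular solution of (8) in every case. $\square$

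**Remark 1 (Connection with inverse eigenvalue problems).** Equation (6) is a polynomial relative of the problems studied by Friedland [11]. The even degrees make real solutions possible. The freedom in choosing the $d_i$ reduces the coupled equations to the factorizations (9). $\square$

## IV. Full-Order Controllers and Their Computation

Let $\mathcal Z$ be the set of roots of $\bar\chi$. For $\zeta\in\mathcal Z$, let $m_{i\zeta}$ be *twice* the algebraic multiplicity of $\zeta$ in $\bar A_i$. Put $M_\zeta=\sum_im_{i\zeta}$, so that $\sum_\zeta M_\zeta=2n$.

### A. Making a subsystem act as a scalar

Fix a subsystem and a point $\zeta$, and drop their indices. List the sizes of the Jordan blocks of $\bar A$ at $\zeta$ as $e_1\le\dots\le e_r$, padding with zeros. Minimality ensures that there are at most $r$ blocks. We have $m=2\sum e_k$.

For $e_k>0$, let $\mathsf r_{k1},\dots,\mathsf r_{ke_k}$ be the Jordan chain, starting with the eigenvector. Number the dual rows in reverse, so that $\mathsf l_{kb}\mathsf r_{ka}=1$ exactly when $a+b=e_k+1$.

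By observability, the columns $\mathcal C_k=\bar C\mathsf r_{k1}$ are independent. By controllability, so are the rows $\mathcal B_k=\mathsf l_{k1}\bar B$. Complete them, in the positions with $e_k=0$, to invertible $r\times r$ matrices $\mathcal C$ and $\mathcal B$. Make real choices at real points and conjugate choices at conjugate points.

Call $Y(t)=\mathcal C\,y(t)\,\mathcal B$ *admissible at $\zeta$* if $y$ is a polynomial matrix with
$$
y(0)=0,\qquad \deg y_{kl}\le e_k+e_l,\qquad y_{kl}=0\ \text{ when } e_ke_l=0. \tag{10}
$$

For each subsystem, choose $v,w\in\mathbb R^r$ and $W\in\mathbb R^{r\times r}$, and put
$$
R=vw^{\mathsf T}+\kappa^rW .
$$
Every $j\times j$ minor of $\mathcal B(vw^{\mathsf T}+\vartheta W)\mathcal C$ is divisible by $\vartheta^{j-1}$. Call $(v,w,W)$ *generic* if, for every $\zeta$ and $j$, the coefficient of $\vartheta^{j-1}$ in the trailing principal $j\times j$ minor is nonzero. Each such coefficient is a nonzero polynomial in $(v,w,W)$. Indeed, it equals one when $\mathcal BW\mathcal C=I$ and both $\mathcal Bv$ and $\mathcal C^{\mathsf T}w$ are the last coordinate vector.

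**Lemma 4.**ning *Let $(v,w,W)$ be generic and $\kappa$ small. For each polynomial $h$ with $h(0)=1$ and $\deg h\le m$, there is an admissible $Y$, affine in $h$, such that*
$$
\det(R^{-1}+Y)=h/\det R,\qquad (R^{-1}+Y)^{-1}=vw^{\mathsf T}/h+O(\kappa).
$$
*The estimate holds for the Taylor coefficients up to order $2n$, uniformly for bounded $h$.*

*Proof.* If $m=0$, take $Y=0$. Otherwise, Gaussian elimination from the last index gives
$$
\mathcal BR\,\mathcal C=U\Gamma V,
$$
where $U$ is unit upper triangular, $V$ is unit lower triangular, and $\Gamma$ is diagonal.

The entries of $U$ and $V$ are minors divided by trailing principal minors of the same size. The entries of $\Gamma$ are ratios of consecutive trailing principal minors. By genericity, $U$, $V$ and $\Gamma_{rr}$ are $O(1)$, while $\Gamma_{kk}=O(\kappa^r)$ for $k<r$.

Let $g$ be the first index with $e_g>0$. Put $\nu_r=0$ and $\nu_k=\nu_{k+1}+e_k+e_{k+1}$ for $g\le k<r$. Also put $\nu_{g-1}=m=\nu_g+e_g+e_r$. Starting from the identity, form $T(t)$ as follows.

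- For $g\le k<r$, set $T_{k,k+1}=-\kappa t^{e_k+e_{k+1}}$.
- For $g\le l\le r$, add to $T_{rl}$ the part of $h$ with exponents in $(\nu_l,\nu_{l-1}]$, divided by $\kappa^{r-l}t^{\nu_l}$.

Since $e_r$ is the largest block size, $T-I$ satisfies (10). The last column of $\operatorname{adj}T$ has entries $\kappa^{r-l}t^{\nu_l}$ for $l\ge g$, and zeros elsewhere. Hence $\det T=h$. The other columns of $\operatorname{adj}T$ are $O(\kappa^{1-r})$, so
$$
T^{-1}\Gamma=\Gamma/h+O(\kappa).
$$

Define
$$
Y=\mathcal C\,V^{-1}\Gamma^{-1}(T-I)U^{-1}\mathcal B .
$$
Because the $e_k$ are nondecreasing, lower triangular factors on the left and upper triangular factors on the right preserve (10). Thus $Y$ is admissible. Finally, $R^{-1}+Y=\mathcal CV^{-1}\Gamma^{-1}TU^{-1}\mathcal B$ has the stated determinant, and its inverse is
$$
\mathcal B^{-1}UT^{-1}\Gamma V\mathcal C^{-1}=R/h+O(\kappa). \qquad\square
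$$

### B. Realization without additional states

A controller that copies (4) makes $\mathbf G^{-1}-\mathbf K$ constant. A small perturbation of this copy can insert any admissible matrix near each zero.

**Lemma 5.** *Fix a subsystem. Let $D$ be a constant matrix, and let $Y_\zeta$ be admissible at $\zeta$ for each $\zeta\in\mathcal Z$, with coefficients in a bounded set. Let $s_\zeta>0$ be small, and put $s=\max s_\zeta$. There is a system (5), whose matrices are affine in $D$ and the $Y_\zeta$, such that*
$$
\mathbf G^{-1}-\mathbf K=D+\sum_\zeta Y_\zeta\Big(\frac{s_\zeta}{\lambda-\zeta}\Big)+O(s),\qquad
\frac{\det(\lambda I-\hat A)}{\det(\lambda I-\bar A)}=1+O(s)
$$
*uniformly outside the discs $|\lambda-\zeta|<s_\zeta/2$. The system is real if $D$ is real and the data at conjugate points are conjugate.*

*Proof.* Let $\mathsf P$ have the columns $s_\zeta^a\mathsf r_{ka}$, and let $\mathsf Q$ have the rows $s_\zeta^b\mathsf l_{lb}$, taken over all $\zeta$. Write $\mathcal R=(\lambda I-\bar A)^{-1}$ and $t=s_\zeta/(\lambda-\zeta)$, so that $|t|\le2$. The Jordan form gives
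$$
\bar C\mathcal R\,s_\zeta^a\mathsf r_{ka}=t^a\mathcal C_k+O(s),\qquad
s_\zeta^b\mathsf l_{lb}\mathcal R\bar B=t^b\mathcal B_l+O(s). \tag{11}
$$
The nonzero entries of $\mathsf Q\mathcal R\mathsf P$ lie within single Jordan blocks. They equal $s_\zeta^{e_k}t^{a+b-e_k}$, with $a+b>e_k$. Therefore $\mathsf Q\mathcal R\mathsf P=O(s)$.

Define constant matrices $\Xi$ and $\Xi'$ as follows, at each $\zeta$.

- For $e_ke_l>0$ and $2\le j\le e_k+e_l$, choose one splitting $j=a+b$ with $1\le a\le e_k$ and $1\le b\le e_l$. Put the coefficient of $t^j$ in $y_{kl}$ at position $((k,a),(l,b))$ of $\Xi$.
- Let column $(l,1)$ of $\Xi'$ be $\sum_k\mathcal C_k\,y_{kl}'(0)$.

All other entries are zero. Set
$$
\hat A=\bar A-\mathsf P\Xi\mathsf Q,\qquad \hat B=\bar B,\qquad \hat C=\bar C-\Xi'\mathsf Q,\qquad \hat D=\bar D-D .
$$
The resolvent identity yields
$$
\mathbf G^{-1}-\mathbf K=D+(\bar C\mathcal R\mathsf P\Xi+\Xi')(I+\mathsf Q\mathcal R\mathsf P\Xi)^{-1}\mathsf Q\mathcal R\bar B .
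$$
The ratio of the determinants is $\det(I+\mathsf Q\mathcal R\mathsf P\Xi)$. Both estimates now follow from (11). Conjugate points make conjugate contributions, which proves the last claim. $\square$

### C. Decentralized pole assignment

We can now prove the main result.

**Theorem 2.** *Consider (1) under Assumption 1, with any real $L$. Let $\varphi$ be a real monic polynomial of degree $2n$.*

1. *If $\varphi$ does not vanish at a transmission zero of any $\mathbf G_i$, there is a controller (2) with $\chi=\varphi$.*
2. *If (1) and $\varphi$ have rational data, a deterministic algorithm computes a rational controller (2) for which every coefficient of $\chi-\varphi$ has modulus at most $2^{-p}$. Its running time is polynomial in the input length and $p$. Here the roots of $\varphi$ are unrestricted.*

*Proof.* We prove 1) by a construction whose cost is bounded in Appendix C.

*Step 1: reduction to a strongly connected network.* Order the strongly connected components of the block graph of $L$ so that $L$ is block triangular. Then $\chi$ is the product of the polynomials of the components. These have even degrees, so $\varphi$ has real factors of the required degrees. We may therefore assume that there is one component.

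The blocks $L_{ii}$ can be changed at will by changing $D_{\mathsf K i}$. Take $L_{ii}=0$ if $N\ge2$, and $L_{11}=I$ if $N=1$.

Choose generic triples $(v_i,w_i,W_i)$ such that $\Lambda_{ij}=w_i^{\mathsf T}L_{ij}v_j$ is nonzero whenever $L_{ij}\ne0$. Then Theorem 1 applies to $\Lambda$.

*Step 2: a regular model system.* Put
$$
\psi(\lambda)=\lambda^{2n}\varphi(z_0+1/\lambda),\qquad
c_\zeta=\psi(\zeta)\Big/\prod_{\zeta'\in\mathcal Z\setminus\{\zeta\}}(\zeta-\zeta')^{M_{\zeta'}} .
$$
Since $\psi(0)=1$, the hypothesis on $\varphi$ gives $c_\zeta\ne0$ for all $\zeta\in\mathcal Z$.

Fix $d_2,\dots,d_N$ as in Theorem 1. Take as unknowns $d_1$ and the nonconstant coefficients of polynomials $h_{i\zeta}$, with $h_{i\zeta}(0)=1$ and $\deg h_{i\zeta}\le m_{i\zeta}$. There are $2n+1$ unknowns.

Let $\Phi$ consist of $\det(\operatorname{diag}(d_i)-\Lambda)$ and, for each $\zeta$, the coefficients of $t,\dots,t^{M_\zeta}$ in
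$$
\det\big(\operatorname{diag}(d_ih_{i\zeta}(t))-\Lambda\big)-c_\zeta t^{M_\zeta}.
$$
The same constants $d_i$ serve every $\zeta$ in Theorem 1. Hence $\Phi$ has a zero, and its block triangular Jacobian there is invertible. Choose this zero with conjugate polynomials at conjugate points. From now on, the unknowns range over a small complex ball around it on which $d_1\ne0$.

*Step 3: the controllers.* Let $Y_{i\zeta}$ be given by Lemma 4 for $h_{i\zeta}$. Put
$$
Z_\zeta(t)=\operatorname{diag}\big(d_i(R_i^{-1}+Y_{i\zeta}(t))\big),\qquad
\Theta=\prod_i\frac{d_i^{\,r_i-1}}{\det R_i}.
$$
Lemma 4 and the identity $\det(I-XY)=\det(I-YX)$ give, coefficientwise up to order $2n$,
$$
\begin{aligned}
\Theta^{-1}\det(Z_\zeta-L)&=\det(I-Z_\zeta^{-1}L)\prod_id_ih_{i\zeta}\\
&=\det\big(\operatorname{diag}(d_ih_{i\zeta})-\Lambda\big)+O(\kappa).
\end{aligned} \tag{12}
$$

Apply Lemma 5 to subsystem $i$ with $D=d_iR_i^{-1}$, the admissible matrices $d_iY_{i\zeta}$, and $s_\zeta=\varepsilon^{1/M_\zeta}$. Consider $\lambda=\zeta+s_\zeta/t$ with $|t|=1$. The terms belonging to other points of $\mathcal Z$ are $O(\varepsilon^{1/(2n)})$ there. Consequently,
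$$
\mathbf G_0^{-1}-\mathbf K=Z_\zeta(t)+O(\varepsilon^{1/(2n)}),\qquad
\frac{\varepsilon\psi}{\bar\chi\hat\chi}=c_\zeta t^{M_\zeta}+O(\varepsilon^{1/(2n)}). \tag{13}
$$

Define the residual
$$
\varrho(\lambda)=\Theta^{-1}\det(\mathbf G_0^{-1}-\mathbf K-L)-\frac{\varepsilon\psi}{\bar\chi\hat\chi}.
$$
Let $\Psi$ consist of $\varrho(\infty)$ and, for each $\zeta$, the coefficients of $t,\dots,t^{M_\zeta}$ in the Laurent series of $\varrho(\zeta+s_\zeta/t)$ on $|t|=1$. This map is holomorphic in the unknowns. By (12) and (13),
$$
\Psi=\Phi+O(\kappa)+O(\varepsilon^{1/(2n)}).
$$
Choose $\kappa$ small, and then $\varepsilon$ small. Lemma 2 gives a zero of $\Psi$. Both maps commute with conjugation combined with the exchange of $\zeta$ and $\bar\zeta$, so the resulting controllers are real.

*Step 4: the assignment is exact.* By Lemma 5 and Rouché's theorem, $\bar\chi\hat\chi$ has exactly $M_\zeta$ roots in the disc $|\lambda-\zeta|<s_\zeta$. These discs account for all its roots. Since $\varrho\bar\chi\hat\chi$ is a polynomial, $\varrho$ has at most $M_\zeta$ poles in this disc, counted with multiplicity.

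The sum of the principal parts at these poles is a strictly proper rational function of degree at most $M_\zeta$. Its expansion at infinity is the part of the above Laurent series with positive powers of $t$. Since $\Psi=0$, it vanishes at infinity to order greater than $M_\zeta$, so it is zero.

Thus $\varrho$ has no poles, and $\varrho=\varrho(\infty)=0$. This means $\pi=\varepsilon\Theta\psi$. Lemma 1 now gives a controller (2) with $\chi=\varphi$. $\square$

**Remark 2 (Comparison with linearization).** As $\varepsilon\to0$, the normalized polynomial $\pi/\Theta$ tends to zero. The idea of working near such a *dependent* compensator is due to Wang [16]; see also [9], [10], [17]. Those works require the linearized pole map to be onto. This requirement can fail at zeros shared by several subsystems, and all subsystems share the zero at infinity. Theorem 1 solves the nonlinear problem that remains at each shared zero. $\square$

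### D. Decentralized stabilization

**Corollary 1.** *Suppose that each subsystem in (1) is stabilizable and detectable, with $\mathbf G_i$ square and invertible. For every $L$, the network is internally stabilized by local controllers of orders at most $n_i$.*

*Moreover, the network has a left coprime factorization $\mathbf M_l^{-1}\mathbf N_l$ for which*
$$
\mathbf M_l\mathbf X-\mathbf N_l\mathbf Y=I
$$
*has a stable block-diagonal solution, with each pair $(\mathbf X_i,\mathbf Y_i)$ of order at most $n_i$. For rational data, all these objects can be computed in polynomial time.*

*Proof.* The hidden modes of a subsystem are stable and are unaffected by the coupling, so we may pass to minimal realizations. Apply Theorem 2 with a stable $\varphi$ that avoids the zeros. For the algorithm, take $\varphi=z^{2n}$ and $2^{-p}<1/(2n)$, which forces $\chi$ to be stable.

Closed-loop stability implies that each controller realization is stabilizable and detectable. A stabilizing state feedback for it gives right coprime factors $\mathbf K_i=\mathbf Y_i\mathbf X_i^{-1}$ of the same order.

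For any left coprime factorization $\mathbf M^{-1}\mathbf N$ of the network, $\mathbf U=\mathbf M\mathbf X-\mathbf N\mathbf Y$ has a stable inverse [18, Chapter 5]. Take $\mathbf M_l=\mathbf U^{-1}\mathbf M$ and $\mathbf N_l=\mathbf U^{-1}\mathbf N$. These steps need only rational linear algebra. $\square$

**Remark 3 (Connection with the kernel parameterization).** For this class of networks, the block-diagonal structure and the local orders used in [15] never prevent stabilization. Corollary 1 concerns the frequency-domain equation. It does not assert that the finite LMI in [15] is feasible for a standard observer-based factorization. The chain example of [15] has direct state coupling and is outside (1). $\square$

## V. An Example and Lower Bounds

### A. A ring

Take $\mathbf G_i=1/z$ and a directed ring with link gain $\ell$. For monic quadratics $f_i$, the first-order controllers $\mathbf K_i=(z^2-f_i)/z$ give
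$$
\chi=f_1\cdots f_N-\ell^Nz^N .
$$
Any $\varphi$ is therefore assigned by splitting $\varphi+\ell^Nz^N$ into real quadratics. This sharing of factors is in the spirit of [6]. Theorem 1 carries it out once per layer on an arbitrary graph.

### B. The order cannot be reduced

In isolation, a minimal scalar subsystem admits arbitrary pole assignment with order $n_i-1$, by the Sylvester equation. The next theorem shows that this many states can be necessary, and that coupling can require the additional one.

**Theorem 3.** *The following statements hold for networks (1) under Assumption 1.*

1. *The single subsystem $(z-2)^{-n}$ has no stabilizing controller of order less than $n-1$.*
2. *Some networks cannot be stabilized with local orders at most $n_i-1$.*
3. *Deciding whether prescribed poles can be assigned with local orders $n_i-1$ is NP-hard, even when every $\mathbf G_i=1/z$.*

*Proof.* For 1), a controller $y/x$ gives $\chi=(z-2)^nx-y$. If $\deg y\le n-2$, then $\chi^{(n-1)}(2)=0$. By the Gauss–Lucas theorem, $\chi$ is not stable.

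For 2), couple two copies of $1/z$ by $L_{12}=L_{21}=s/2$. Static gains give the closed-loop matrix
$$
\begin{bmatrix}k_1&s/2\\ s/2&k_2\end{bmatrix}.
$$
Its possible spectra are exactly the pairs of real numbers at distance at least $s$. For $s\ge2$, none is stable.

For 3), we reduce from Numerical Matching with Target Sums, which is NP-complete [19, Problem SP17]. An instance consists of positive integers $a_j,b_j,s_j$, $1\le j\le k$, where we may assume that $\sum a_j+\sum b_j=\sum s_j$. It asks whether the $a$'s can be paired with the $b$'s so that the sums are the $s_j$.

Take $k$ pairs of subsystems as in 2), with parameters $s_j$. Prescribe the poles $a_1,\dots,a_k,-b_1,\dots,-b_k$. They can be assigned exactly when they can be split into pairs whose $j$th gap is at least $s_j$.

The gaps sum to at most $\sum a_j+\sum b_j$, with equality only if every pair has opposite signs. Hence such a splitting pairs each $a$ with a $-b$ and has gaps exactly $s_j$. It exists if and only if the matching instance is solvable. $\square$

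## VI. Conclusions

Minimal, square, invertible subsystems with constant input–output coupling can always be stabilized by local controllers of their own orders. Such controllers assign all closed-loop poles away from the transmission zeros, and they can be computed to any accuracy in polynomial time. For scalar subsystems, the network costs at most one state per station beyond isolated pole assignment. Removing that state makes pole assignment NP-hard.

The construction uses widely separated gains and near cancellations, so its robustness margins may be exponentially small. The orders needed for a prescribed margin remain open here, as do nonsquare subsystems and coupling outside the control channels.

## Appendix

### A. The change of variable and proof of Lemma 1

For an invertible $k\times k$ matrix $F$ and $\mu=1/\lambda=z-z_0$,
$$
\begin{aligned}
(\lambda I-F)^{-1}&=-F^{-1}-F^{-1}(\mu I-F^{-1})^{-1}F^{-1},\\
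\det(\lambda I-F)&=\lambda^k\det(-F)\det(\mu I-F^{-1}).
\end{aligned} \tag{14}
$$
Thus $\mathbf G_i$ has a minimal realization in $\lambda$ with state matrix $F_i=(A_i-z_0I)^{-1}$ and invertible feedthrough $\mathbf G_i(z_0)$. Inverting this realization gives (4), together with
$$
\det(\lambda I-\bar A_i)=\det(\lambda I-F_i)\det\mathbf G_i/\det\mathbf G_i(z_0).
$$

The function $\pi$ is the determinant of a system matrix of $\mathbf G_0^{-1}-\mathbf K-L$, so it is a polynomial. Write hats for the block-diagonal controller matrices. For a constant $c_0\ne0$,
$$
\pi=c_0\prod_i\det(\lambda I-F_i)\cdot
\det\begin{bmatrix}\lambda I-\hat A&-\hat B\mathbf G_0\\ -\hat C&I-(\hat D+L)\mathbf G_0\end{bmatrix}.
$$
At $\lambda=0$ we have $\mathbf G_0=0$, so $\pi(0)=c_0\det(-\hat A)\prod_i\det(-F_i)$.

If $\pi(0)\ne0$, each $\hat A_i$ is invertible. Then (14) converts (5) to (2), with $A_{\mathsf K i}=z_0I+\hat A_i^{-1}$. The block determinant above equals $\hat\chi\det(I-(\mathbf K+L)\mathbf G_0)$. Combining (3) and (14) gives $\pi=\pi(0)\lambda^{2n}\chi$. $\square$

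### B. Proof of Lemma 2

On the ball of radius $1/(2\Omega)$, Cauchy's estimate gives
$$
\|\Phi'\|\le2\Omega^2,\qquad \|\Psi'-\Phi'\|\le\Omega^{-4}/32 .
$$
The Schwarz lemma then gives $\|\Phi'(x)-\Phi'(x^0)\|\le8\Omega^3\|x-x^0\|$. On the ball of radius $\Omega^{-4}/32$, it follows that
$$
\|I-\Phi'(x^0)^{-1}\Psi'(x)\|\le\tfrac14+\tfrac1{32}<\tfrac12 .
$$
The iteration moves $x^0$ by at most half of this radius. It is therefore a contraction of that ball, and a Neumann series bounds $\Psi'(x^1)^{-1}$. $\square$

### C. Proof of part 2) of Theorem 2

*Preparing the target.* Polynomial roots can be approximated in time polynomial in the input length and the number of bits [20]. We can thus find rational monic factors, one for each component of the network, whose product is within $2^{-p-2}$ of $\varphi$ coefficientwise.

A tiny change of each constant term makes the factor avoid the transmission zeros. There are at most $n$ bad values, and a resultant detects them. It suffices to assign each factor with polynomially many additional bits.

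Call a quantity *tame* if its modulus is at most $2^{\operatorname{poly}(S)}$, where $S$ is the length of the resulting input.

*Algebraic data.* The Jordan data of $\bar A_i$ at $\zeta$ can be computed exactly over $\mathbb Q(\zeta)$ in polynomial time [21]. They have polynomial degree and bit length. The standard root bounds show that these numbers, and the reciprocals of the nonzero ones, are tame. The same holds for the $c_\zeta^{\pm1}$ and for the reciprocal distances between points of $\mathcal Z$.

*Generic choices.* The layers are found by shortest-path computations, breaking ties by the number of outside visits.

The choices of $(v_i,w_i,W_i)$ and of $\omega$ each require polynomially many polynomials of polynomial degree to be nonzero. Each of these polynomials can be evaluated efficiently, using dynamic programming for the path sums. Each also has a known *witness*, meaning a point where it is nonzero:

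- For the minors, use the point given in Section IV-A.
- For $w_i^{\mathsf T}L_{ij}v_j$, use coordinate vectors.
- For a path sum, use the indicator of the nodes of one shortest path.

Fix the coordinates one at a time. Give the current coordinate, in every witness, a positive integer value that keeps all the polynomials nonzero at their witnesses. Only polynomially many values are excluded. This produces a common choice with polynomially bounded integer entries.

*The parameter $\eta$.* There are at most $N^{\rho+1}$ tours of length $\rho$. On the disc used in Step 3 of Theorem 1, each contributes at most $(a\eta)^\rho$ to (7), for a tame $a$. Since $\rho_k\le2N^2$ and $1/\gamma_k$ is tame, all constants in that step are tame.

The diagonal blocks of the Jacobian of (9) are inverted by interpolation at $0$ and at points on the unit circle that are at least $1/M$ apart. Their inverses are therefore tame. Block substitution over at most $N$ layers preserves tameness.

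Lemma 2 thus requires only that $\eta^{1/(2n)}$ be below the reciprocal of a tame number. One $\eta$ with polynomially many bits serves all layers. Each $\tau_k$ is a product of at most $N$ factors that are tame and have tame reciprocals. Hence the unscaled solution of (6) and its inverse Jacobian are tame.

*The parameters $\kappa$ and $\varepsilon$.* It follows that $\Phi$ in Theorem 2 satisfies Lemma 2 with a tame $\Omega$. The constants in Lemma 4 and (12) come from determinants of size at most $n$ and from the reciprocals of the generic coefficients. They are tame, so $\kappa$ can have polynomially many bits.

With this $\kappa$, the $Y_{i\zeta}$ and $\Theta^{\pm1}$ are tame. The formulas in Lemma 5 and the separation of $\mathcal Z$ then make the constants in (13) tame. Thus $\varepsilon$ also needs only polynomially many bits.

*Iteration and rounding.* Every use of Lemma 2 is a $\tfrac12$-contraction. Polynomially many iterations at polynomial precision therefore suffice.

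The system (8) is evaluated by determinants and truncated power series, using (7). The Laurent coefficients in $\Psi$ are evaluated by the trapezoidal rule. The integrands are holomorphic and tame on $1/2\le|t|\le2$, so the error decreases exponentially with the number of nodes.

Finally, $\pi(0)=\varepsilon\Theta$ and Appendix A show that each $\hat A_i^{-1}$ is tame. The matrices in (2) are therefore tame, and so is the local Lipschitz constant of the coefficients of $\chi$ in these matrices. Rounding them to real rationals with polynomially many bits gives the required accuracy. $\square$
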